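# Minimax rates for landmarking supermodels with boosted trees, and where to place the landmarks

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how accurately a future conditional hazard can be estimated from $n$ subjects with $Q$ landmarks each. Sandqvist (2026) stated weak consistency of boosted tree landmarking supermodels for fixed $Q$. We replace this by a finite-sample risk bound for any covariate process and every $Q$. The bound supplies a growth condition without which consistency can fail, covers tuning by sample splitting, and gives the exact minimax rate in sparse Hölder interaction models. An explicit boosting algorithm attains this rate up to logarithmic factors without knowing the smoothness. For covariates that jump at a bounded rate, any fixed number of independent uniform landmarks is suboptimal by a power of $n$. Two suitably paired landmarks per subject give the rate of complete path observation up to a logarithmic factor. Among schemes that do not depend on covariate values, order $\log^2 n$ landmarks are necessary and sufficient to remove that factor.

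*Some key words:* Boosting; Dynamic prediction; Landmarking; Minimax rate; Multilevel sampling; Sieve M-estimation.

## 1. Introduction

A prognosis issued at time $s$ concerns events at later times $t$, but it can only use covariates measured by time $s$. The natural estimand is therefore the future conditional hazard $\lambda(t,s,w)$, the event rate at $t$ given the covariate value $w$ at $s$. Landmarking (Anderson et al., 1983) estimates it without modelling the covariate dynamics. A landmarking supermodel (Van Houwelingen, 2007) fits all landmark times at once by stacking several records for each subject.

Sandqvist (2026) made the supermodel nonparametric by fitting boosted trees to the stacked Poisson likelihood. Theorem 1 of that paper states that approximate sieve maximizers are weakly consistent in an $L^1$ norm. The paper leaves open the rate of convergence, the validity of data-driven tuning, and whether non-uniform landmarks can improve efficiency.

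Related theory does not answer these questions. Lee et al. (2021) prove consistency and an oracle inequality for boosted instantaneous hazards. Munch et al. (2024) obtain rates for hazards with baseline covariates, and Ki & Guntuboyina (2026) do so for least squares over tree ensembles. None of these involves several records sharing one event. Bagkavos et al. (2025) obtain root-$n$ rates for future conditional hazards, but need a time-homogeneous Markov marker. In regression with $Q$ repeated measurements, the risk is typically $n^{-1}$ plus a nonparametric term in $nQ$ (Cai & Yuan, 2011; Yan et al., 2023; Li, 2026). In landmarking the subject-level term is itself nonparametric. The closest analogue we know is the pointwise variance of kernel estimators with cluster-level regressors (Shimizu, 2024).

In this paper we prove four theorems.

* Theorem 1 bounds the $L^2$ risk of Sandqvist's estimator. The complexity of the model at a single landmark time is divided by $n$, and its total complexity by $nQ$. Proposition 1 shows that the original consistency statement needs a growth condition, and that ours is exact for grid sieves.
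* Theorem 2 gives the minimax rate in $n$, $Q$ and the number of covariates. Its lower bound holds even for sequentially chosen landmarks.
* Theorem 3 treats a specific boosting algorithm and needs no assumption about optimization.
* Theorem 4 finds a rate-optimal placement of landmarks for jump covariates, including the exact logarithmic factor.

Several tools are borrowed. The risk bound uses offset Rademacher averages (Liang et al., 2015) and model weights (Barron et al., 1999). The algorithm has the forward and backward steps of Zhao & Yu (2007), with data-driven thresholds in the spirit of Gaïffas & Guilloux (2012). The paired landmarks adapt the telescoping sum of multilevel Monte Carlo (Heinrich & Sindambiwe, 1999; Giles, 2008), with random levels as in Rhee & Glynn (2015).

## 2. Proposed method

### 2.1. Model specification

We use the model of Sandqvist (2026), with time rescaled to $[0,1]$. There are $n\ge2$ independent copies $(N_i,Y_i,W_i)$ of a single-jump counting process, an at-risk indicator and a jointly measurable $p$-dimensional covariate process. For a landmark $s$, define occurrence and exposure measures in $(t,w)$ by

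$$
O_{is}(B)=\int_{(s,1]}1[\{t,W_i(s)\}\in B]\,dN_i(t),\qquad
X_{is}(B)=\int_s^1 1[\{t,W_i(s)\}\in B]\,Y_i(t)\,dt .
$$

Both have mass at most one. Put $\mu_s=EX_{is}$. The only property of the future conditional hazard that we use is

$$
EO_{is}(dt,dw)=\lambda(t,s,w)\,\mu_s(dt,dw)\qquad(0\le s<1).
$$

The target is $F_0=\log\lambda$, defined on the set $\mathcal D$ of triples $(t,s,w)$ with $0\le s\le t\le1$. Let $\mu=\mu_s(dt,dw)\,ds$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. It dominates the $L^1(\mu)$ norm used by Sandqvist. The risk of an estimator is $E\|\hat F-F_0\|^2$. We write $Zf$ for the integral of $f$ with respect to a measure $Z$.

**Assumption 1 (Boundedness).** There are known constants $0<\Lambda_L<1<\Lambda_U$ with $\Lambda_L\le\lambda\le\Lambda_U$.

This is Sandqvist's boundedness assumption, with the interval widened to contain 1 if necessary. It is in force throughout. We put $\Lambda=\log(\Lambda_U/\Lambda_L)$ and write $\operatorname{cap}$ for truncation to $[\log\Lambda_L,\log\Lambda_U]$.

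### 2.2. Estimation

Under the uniform scheme, the landmarks $S_{iq}$ $(q=1,\dots,Q)$ are independent uniform variables on $[0,1]$, independent of the subjects. Let $O_n$ and $X_n$ be the averages of the $nQ$ measures $O_{iS_{iq}}$ and $X_{iS_{iq}}$, each placed in $\mathcal D$ at $s=S_{iq}$. The supermodel criterion and its mean are

$$
M_n(F)=O_nF-X_ne^F,\qquad M(F)=\mu(\lambda F-e^F).
$$

Let $\mathcal R$ be a finite collection of boxes containing every leaf that a tree may use. A sum of trees has the form $F_c=\sum_{R\in\mathcal R}c_R1_R$. Let $I_R\subseteq[0,1]$ be the side of $R$ in the landmark direction, and define the *price* of $R$ by

$$
\pi_R=\frac{\ell}{n}\Big(|I_R|+\frac1Q\Big),\qquad \ell=\log(3nQ|\mathcal R|).
$$

Leaves that are narrow in the landmark direction are thus cheap when $Q$ is large. Each leaf has a threshold, a step size and a score:

$$
\sigma_R=36\Lambda_U[\pi_R\{X_n(R)+\pi_R\}]^{1/2},\qquad
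\nu_R=\frac{\sigma_R}{\Lambda_U\{X_n(R)+\pi_R\}},\qquad
g_R(c)=O_n(R)-X_n(1_Re^{\operatorname{cap}F_c}).
$$

**Algorithm 1 (Boosting with priced leaves).** Start from $c=0$. Repeatedly make any available move of the following two kinds.

* Forward: if $|g_R(c)|>4\sigma_R$, add $\nu_R\operatorname{sign}\{g_R(c)\}$ to $c_R$.
* Backward: if $c_R\ne0$ and $g_R(c)\operatorname{sign}(c_R)<2\sigma_R$, subtract $\nu_R\operatorname{sign}(c_R)$ from $c_R$.

Stop when no move is available, or after $\lceil nQ\Lambda^2\rceil$ moves. Return $\operatorname{cap}F_c$.

### 2.3. Paired landmarks

If a covariate rarely changes, two nearby landmarks usually give the same record, so their difference has small variance. The following scheme exploits this. Assume that $W$ takes values in $[0,1]^p$ and that $Q\ge2$. Put $J=\lceil\log_2n\rceil$ and $Q'=\lfloor Q/2\rfloor$. For $s\in[0,1)$, write $s_j=2^{-j}\lfloor2^js\rfloor$.

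For each subject, make $Q'$ independent draws of a level $j$, uniform on $\{0,\dots,J\}$, and an independent time $U$, uniform on $[0,1)$. Read the covariate at $U_j$ and $U_{j-1}$, or only at time 0 if $j=0$. For $Z\in\{O,X\}$ and $B\subseteq(s_J+2^{-J},1]\times[0,1]^p$, let

$$
\hat Z_s(B)=\frac{J+1}{nQ'}\sum_{(i,j,U)}2^j\,1(U_j=s_j)\{Z_{is_j}(B)-Z_{is_{j-1}}(B)\}, \tag{1}
$$

where the sum is over all draws and $Z_{is_{-1}}=0$.

Divide the $(t,w)$-space into cubes of side $1/m$. For each $s$, intersect the cubes with $\{t>s_J+2^{-J}\}$. On each resulting set $B$, the *paired estimator* is $\operatorname{cap}\log\{\hat O_s(B)/\hat X_s(B)\}$ if both estimates are positive, and $\log\Lambda_L$ otherwise. It is zero for $t\le s_J+2^{-J}$. This estimator is a single tree built from weighted occurrences and exposures.

## 3. Large sample properties

### 3.1. Sieve estimators

Let $\mathcal H$ be a nonrandom class of functions with values in $[\log\Lambda_L,\log\Lambda_U]$. Call $\kappa:\mathcal H\to[1,\infty)$ a *complexity* if there are finitely many linear spaces $V_a$, and weights with $\sum_ae^{-\Delta_a}\le1$, such that each $F\in\mathcal H$ satisfies one of the following for some $a$:

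* $F\in V_a$ and $\dim V_a+\Delta_a\le\kappa(F)$;
* $F\in\operatorname{cap}(V_a)$ and $\log(3nQ)\dim V_a+\Delta_a\le\kappa(F)$.

Let $\kappa_s(F)\ge1$ meet the same requirement for the section $F(\cdot,s,\cdot)$, with spaces and weights that may depend on $s$. Define

$$
\operatorname{cost}(F)=\frac1n\int_0^1\kappa_s(F)\,ds+\frac{\kappa(F)}{nQ}.
$$

We assume that the integrands and suprema below are measurable. This holds for the classes we use, which are separable and have $\kappa_s$ piecewise constant in $s$.

**Theorem 1 (Risk bound).** *Use the uniform scheme. Let $\hat F$ be any estimator with values in $\mathcal H$, let $\mathcal F_n\subseteq\mathcal H$ be a nonrandom sieve, and put $\Gamma_n=\{\sup_{\mathcal F_n}M_n-M_n(\hat F)\}_+$. Then*

$$
E\|\hat F-F_0\|^2\le C\Big\{\inf_{F\in\mathcal F_n}\|F-F_0\|^2+E\operatorname{cost}(\hat F)+E\Gamma_n\Big\},
$$

*where $C$ depends only on $\Lambda_L$ and $\Lambda_U$.*

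The proof is in Section A of the Supplementary Material. Three cases are of particular interest.

*Truncated tree ensembles.* For $\mathcal S\subseteq\mathcal R$, take the span of $\{1_R:R\in\mathcal S\}$ with weight $1+|\mathcal S|\log|\mathcal R|$. These weights are admissible because $e^{-1}(1+1/|\mathcal R|)^{|\mathcal R|}\le1$. An ensemble with leaf set $\mathcal S$ then has $\kappa=1+\ell|\mathcal S|$ and $\kappa_s=1+\ell\,|\{R\in\mathcal S:s\in I_R\}|$. Using the cheapest representation of each function gives

$$
\operatorname{cost}(\operatorname{cap}F_c)\le\frac2n+\sum_{R:\,c_R\ne0}\pi_R . \tag{2}
$$

Sandqvist assumes that $\Gamma_n=o_P(1)$ and that $F_0$ lies in the $L^1(\mu)$ closure of the nested sieves. By boundedness, the first and third terms in Theorem 1 then tend to zero. Hence an ensemble of $m_n$ trees of depth at most $d_n$ is consistent in mean square whenever $m_n2^{d_n}\ell=o(n)$.

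*Sample splitting.* Fit a finite list $\mathcal C$ of truncated estimators to half of the subjects, by any methods. Select the one with the largest criterion on the other half. Applying Theorem 1 conditionally, with $\kappa=\kappa_s=1+\log|\mathcal C|$, gives

$$
E\|\hat F-F_0\|^2\le C\Big\{\min_{j\in\mathcal C}E\|\hat F_j-F_0\|^2+\frac{1+\log|\mathcal C|}{n}\Big\}. \tag{3}
$$

Bounds of this type are familiar (van der Vaart et al., 2006). Here it confirms Sandqvist's conjecture for sample splitting.

*Grids.* If the functions are constant on a grid with $A$ cells in $(t,w)$ and $K$ intervals in $s$, the cost can be taken to be $A/n+AK/(nQ)$. The next result shows that this quantity determines consistency.

**Proposition 1 (Necessity of a growth condition).** *Let the event time be standard exponential, with no censoring before time 1. Let $W$ be constant in time, uniform on $[0,1]^p$ and independent of the event time. Let $\mathcal F_n$ contain all truncated step functions on a regular grid with $A_n$ cells in $(t,w)$ and $K_n$ intervals in $s$. Let $\hat F$ be the exact maximizer of $M_n$ that equals $\log\Lambda_L$ on cells without occurrences. Then $\hat F\to F_0$ in probability in $L^1(\mu)$ if and only if*

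$$
A_n/n+A_nK_n/(nQ)\to0 .
$$

Nested dyadic grids satisfy the assumptions of Sandqvist's Theorem 1 however fast they are refined, so that theorem needs an additional condition. Its proof establishes uniform convergence of $M_n$ on each fixed sieve, whereas the argument requires it along the growing sequence of sieves.

### 3.2. Optimal rates

Fix integers $k,r\ge1$, exponents $\beta,\gamma\in(0,1]$ and $L>0$. For $p\ge r$, let $\mathcal A$ be the class of laws satisfying Assumption 1 for which $W$ takes values in $[0,1]^p$ and $F_0=f_1+\dots+f_k$. Each $f_j$ depends on $t$, $s$ and at most $r$ unknown coordinates of $w$, is bounded by $L$, and satisfies

$$
|f_j(t,s,w)-f_j(t',s',w')|\le L\big(|t-t'|^\beta+|w-w'|_\infty^\beta+|s-s'|^\gamma\big).
$$

No other condition is placed on the covariate or at-risk processes. Put $D=(r+1)/\beta$ and

$$
\mathfrak r_{nQ}=n^{-2/(2+D)}+(nQ)^{-2/(2+D+1/\gamma)}+\min(1,n^{-1}\log p).
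$$

In this subsection the positive constants $c,C$ do not depend on $n$, $Q$ or $p$.

**Theorem 2 (Minimax rate).**

(i) *Under the uniform scheme, a sieve maximizer over sums of $k$ trees has risk at most $C\mathfrak r_{nQ}$ throughout $\mathcal A$.*

(ii) *Consider any estimator that observes all $(N_i,Y_i)$ and makes at most $nQ$ readings of vectors $W_i(s)$. Each pair $(i,s)$ may be chosen using everything observed so far. Its maximal risk over $\mathcal A$ is at least $c\,\mathfrak r_{nQ}$.*

For fixed $p$, additional landmarks therefore improve the rate until $Q$ reaches order $n^{1/\{\gamma(2+D)\}}$, and no further. The grid in (i) depends on $\beta$ and $\gamma$. Selecting it by (3) preserves the rate.

Sieve maximizers can be hard to compute. The next theorem concerns the actual output of Algorithm 1.

**Theorem 3 (Boosting).** *Under the uniform scheme, the output $\hat F$ of Algorithm 1 satisfies*

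$$
E\|\hat F-F_0\|^2\le C\inf_c\Big(\|F_c-F_0\|^2+\sum_R|c_R|[\pi_R\{\mu(R)+\pi_R\}]^{1/2}\Big)+\frac Cn, \tag{4}
$$

*where $C$ depends only on $\Lambda_L$ and $\Lambda_U$. This has two consequences.*

(i) *Suppose that the collections $\mathcal R_n$ increase, that $F_0$ is in the $L^2(\mu)$ closure of the span of their indicators, and that $\ell=o(n)$. Then the risk tends to zero.*

(ii) *Let $\mathcal R$ contain exactly the products of dyadic intervals of length at least $1/(2nQ)$ that restrict $t$, $s$ and at most $r$ covariates. Then $\ell\le C\log(nQp)$, and the risk over $\mathcal A$ is at most*

$$
C\big[(\ell/n)^{2/(2+D)}+\{\ell/(nQ)\}^{2/(2+D+1/\gamma)}\big],
$$

*with an extra factor $\log n$ when $r=\beta=1$.*

In (ii) the algorithm does not use $\beta$, $\gamma$, $k$ or $L$. For fixed $r$, its running time is polynomial in $n$, $Q$ and $p$.

### 3.3. Optimal placement of landmarks

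The laws that force the second term of $\mathfrak r_{nQ}$ have covariates that change more and more often as $n$ grows. We now exclude this behaviour.

**Assumption 2 (Bounded rate of change).** There is $\rho>0$ such that, for $0\le s<s'<1$, measurable $B\subseteq(s',1]\times[0,1]^p$ and $Z\in\{O,X\}$,

$$
E\big[1\{W_i(s)\ne W_i(s')\}\{Z_{is}(B)+Z_{is'}(B)\}\big]\le\rho\,(s'-s)\,\mu_{s'}(B).
$$

*Remark 1 (Jump covariates).* Suppose that subjects start at risk, and that event and censoring have bounded intensities given the whole past. Let $W$ be a jump process. Suppose that, for some probability measure $\varpi$, its initial law has a $\varpi$-density bounded away from zero and infinity, and its jumps into $dw$ have intensity at most $C\varpi(dw)$. The left side above is then at most $C(s'-s)(dt\otimes\varpi)(B)$. Paths without jumps give $\mu_{s'}\ge c\,dt\otimes\varpi$ on $\{t>s'\}$. Thus Assumption 2 holds, with no Markov property required.

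Fix $p\ge1$, $\beta\in(0,1]$, $L>0$ and $\rho>0$. Let $\mathcal J$ be the class of laws with covariates in $[0,1]^p$ that satisfy Assumptions 1 and 2 and the following condition. For every integer $m\ge1$, there is a function $F_m$ whose sections are constant on the cubes of side $1/m$ in $(t,w)$ and for which

$$
\|F_m-F_0\|\le Lm^{-\beta}. \tag{5}
$$

This is a mean-square version of $\beta$-Hölder continuity in $(t,w)$. Now put

$$
D=\frac{p+1}{\beta},\qquad v_{nQ}=\frac1n\Big(1+\frac{\log^2n}{Q}\Big).
$$

A *$Q$-scheme* reads each subject's covariate at no more than $Q$ times. The times may depend on all event histories $(N_i,Y_i)$ and on external randomization, but not on covariate values. An estimator based on the scheme uses these readings and the event histories.

**Theorem 4 (Optimal landmarking).** *The following hold with positive constants independent of $n$ and $Q$.*

(i) *For $Q\ge2$, the paired estimator with $m=\lceil v_{nQ}^{-1/(2\beta+p+1)}\rceil$ has risk at most $Cv_{nQ}^{2/(2+D)}$ throughout $\mathcal J$.*

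(ii) *Every estimator based on a $Q$-scheme has maximal risk over $\mathcal J$ at least $cv_{nQ}^{2/(2+D)}$. With complete covariate paths, the maximal risk is still at least $cn^{-2/(2+D)}$.*

(iii) *For every 1-scheme, the maximal risk is at least $cn^{-2/(3+D)}$. For the uniform scheme, every estimator has maximal risk at least $c\{nQ^2\log(nQ)\}^{-2/(3+D)}$.*

For $p=\beta=1$, the theorem gives the following orders for the minimax risk.

| Covariate information per subject | Minimax risk |
|---|---|
| One landmark | at least $n^{-2/5}$ |
| Any fixed number of uniform landmarks | at least $(n\log n)^{-2/5}$ |
| Two optimally placed landmarks | $n^{-1/2}\log n$ |
| Order $\log^2n$ paired landmarks, or the whole path | $n^{-1/2}$ |

In general, uniform landmarks cannot reach the complete-path rate unless $Q^2\log(nQ)$ is at least of order $n^{1/(2+D)}$. This answers the question of whether non-uniform landmarks can be more efficient. If $\beta$ is unknown, $m\le n$ can be selected by (3), using one uniform landmark for each validation subject.

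## 4. Discussion

The results separate two sources of error. Dependence on event time and covariates must be learned from $n$ independent subjects. Dependence on landmark time can be learned from additional landmarks, and very few are needed if the covariates rarely change and the landmarks are paired across scales. This matters most when each covariate reading is expensive.

Several limitations remain. We retain the boundedness assumption, treat smoothness only up to one, and derive no limiting distribution. Algorithm 1 searches all admissible leaves and has conservative constants. Standard greedy software is covered only through Theorem 1 and (3). Theorem 4 is for fixed $p$. Its logarithmic factor is shown to be sharp for the mean-square class (5) and for schemes that do not react to covariate values, and it might be smaller in other settings. We report no numerical experiments.

# Supplementary material

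Section A proves Theorem 1 and Proposition 1, and Section B proves Theorem 3. Sections C and D prove the upper and lower bounds, respectively, in Theorems 2 and 4.

## A. Proofs of Theorem 1 and Proposition 1

For $F\in\mathcal H$, write $f=F-F_0$, so that $|f|\le\Lambda$. Let $\psi(x,u)$ vanish at $u=0$ and be $L_\psi$-Lipschitz in $u\in[-\Lambda,\Lambda]$. Put $\psi_f(x)=\psi\{x,f(x)\}$. In the two lemmas, $\eta>0$ is arbitrary and $C$ depends only on $(\eta,L_\psi,\Lambda)$.

**Lemma A1.** *Let $Z_1,\dots,Z_m$, with $m\le nQ$, be independent random measures of mass at most one. Let $\hat Z$ be their average and $\bar Z=E\hat Z$. Then*

$$
E\sup_{F\in\mathcal H}\{(\hat Z-\bar Z)\psi_f-\eta\bar Zf^2-C\kappa(F)/m\}\le0 .
$$

*Proof.* Given the measures, draw independent points $x_i$ from $Z_i$. Assign any missing mass to an extra point at which all functions vanish. By conditional Jensen's inequality, it suffices to treat $Z_i=\delta_{x_i}$.

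Put $\tilde\psi=\psi+\eta u^2/2$, which has Lipschitz constant $L'=L_\psi+\eta\Lambda$. Then

$$
(\hat Z-\bar Z)\psi_f-\eta\bar Zf^2=(\hat Z-\bar Z)\tilde\psi_f-\tfrac\eta2(\hat Z+\bar Z)f^2 .
$$

We symmetrize with an independent sample and independent random signs $\varepsilon_i$. We then use the contraction inequality with an offset (Meir & Zhang, 2003, Lemma 5). It states that, for $L'$-Lipschitz functions $\psi_i$ and any function $b$ not depending on the signs,

$$
E\sup_F\Big\{b(F)+\sum_i\varepsilon_i\psi_i(f_i)\Big\}\le E\sup_F\Big\{b(F)+L'\sum_i\varepsilon_if_i\Big\}.
$$

Identify $f$ with the vector $\{f(x_i)\}_{i\le m}$. The expectation in the lemma is then at most

$$
\frac2mE\sup_F\Big\{L'\langle\varepsilon,f\rangle-\frac\eta2|f|^2-\frac C2\kappa(F)\Big\}. \tag{A1}
$$

Fix the points. For $F\in\operatorname{cap}(V_a)$, round the values $F(x_i)$ down to the grid $\log\Lambda_L+m^{-1}\{0,1,\dots\}$. This changes the sum of the first two terms in braces by at most $L'+\eta\Lambda$. The rounded vector is determined by membership of at most $\Lambda m^2$ half-spaces in $V_a$. It therefore takes at most $(1+\Lambda m^2)^{\dim V_a}$ values. Add the line through each such vector to the list of spaces, with weight $\Delta_a+\dim V_a\log(1+\Lambda m^2)$. The enlarged list satisfies $\sum e^{-\Delta}\le2$. Each $F$, after rounding if needed, lies in a space whose dimension plus weight is at most a constant times $\kappa(F)$.

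For each space in the enlarged list, let $\Pi_a$ be the orthogonal projection in $\mathbb R^m$ onto the span of that space and $F_0$. On its range,

$$
L'\langle\varepsilon,f\rangle-\eta|f|^2/2\le L'^2|\Pi_a\varepsilon|^2/(2\eta).
$$

For a standard normal vector $\zeta$,

$$
Ee^{|\Pi_a\varepsilon|^2/4}=Ee^{\langle\Pi_a\zeta,\varepsilon\rangle/\sqrt2}\le Ee^{|\Pi_a\zeta|^2/4}=2^{\operatorname{rank}(\Pi_a)/2}.
$$

Jensen's inequality now gives $E\max_a\{|\Pi_a\varepsilon|^2/4-\operatorname{rank}(\Pi_a)-\Delta_a\}\le\log2$. Since $\kappa\ge1$, expression (A1) is nonpositive for large $C$. $\square$

**Lemma A2.** *For $Z_n\in\{O_n,X_n\}$ and $Z=EZ_n$,*

$$
E\sup_{F\in\mathcal H}\{(Z_n-Z)\psi_f-2\eta Zf^2-C\operatorname{cost}(F)\}\le0 .
$$

*Proof.* Put $\tilde Z_s=n^{-1}\sum_iZ_{is}$, $Z_s=E\tilde Z_s$ and $\tilde Z=\tilde Z_s\,ds$. Given the subjects, the $nQ$ landmark records are independent and their average has mean $\tilde Z$. Lemma A1 provides a random variable $\zeta$ with $E\zeta\le0$ such that, for all $F$,

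$$
(Z_n-\tilde Z)\psi_f\le\eta\tilde Zf^2+C\kappa(F)/(nQ)+\zeta .
$$

For fixed $s$, the $n$ measures $Z_{is}$ are independent. Apply Lemma A1 to the sections and to $\psi+\eta u^2$. It provides $\zeta_s$ with $E\zeta_s\le0$ such that, for all $F$,

$$
(\tilde Z_s-Z_s)(\psi_f+\eta f^2)\le\eta Z_sf^2+C\kappa_s(F)/n+\zeta_s .
$$

Integrate this over $s$ and add the preceding inequality. The terms $\eta\tilde Zf^2$ cancel, which proves the claim. $\square$

*Proof of Theorem 1.* Taylor's theorem gives

$$
\tfrac12\Lambda_L\|f\|^2\le M(F_0)-M(F)\le\tfrac12\Lambda_U\|f\|^2 . \tag{A2}
$$

Moreover,

$$
(M_n-M)(F)-(M_n-M)(F_0)=(O_n-EO_n)f-(X_n-\mu)\{\lambda(e^f-1)\}.
$$

Apply Lemma A2 to the two terms, with $\psi=u$ and $\psi=-\lambda(e^u-1)$ respectively, and with $\eta=\Lambda_L/(16\Lambda_U)$. Evaluating at $\hat F$ and using (A2) gives

$$
\tfrac14\Lambda_LE\|\hat F-F_0\|^2\le E\{M_n(F_0)-M_n(\hat F)\}+CE\operatorname{cost}(\hat F).
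$$

For each $F\in\mathcal F_n$, the first term on the right is at most $M(F_0)-M(F)+E\Gamma_n$. The upper bound in (A2) completes the proof. $\square$

*Proof of Proposition 1.* Put $y_n=A_n/n+A_nK_n/(nQ)$. Since $F_0=0\in\mathcal F_n$, sufficiency follows from Theorem 1. For necessity, a given subject has an occurrence in a given cell with probability at most

$$
A_n^{-1}\min(1,Q/K_n)\le2/(ny_n).
$$

On a cell without occurrences the criterion is nonincreasing in the coefficient, so $\log\Lambda_L$ is indeed a maximizing value. Therefore

$$
E\mu|\hat F-F_0|\ge|\log\Lambda_L|\,\mu(\mathcal D)\,\{1-2/(ny_n)\}_+^n .
$$

If $y_n\not\to0$, the right side is bounded away from zero along a subsequence. The loss is bounded, so it cannot tend to zero in probability. $\square$

## B. Proof of Theorem 3

*Step 1: noise on a leaf.* Put $\xi(R)=O_n(R)-X_n(\lambda1_R)$. We show that the event

$$
\Omega=\{|\xi(R)|\le\sigma_R\text{ for all }R\in\mathcal R\}
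$$

has probability at least $1-2/n$.

Fix $R$ and let $\omega=|I_R|+1/Q$. Each of $O_n(R)$, $X_n(R)$ and $X_n(\lambda1_R)/\Lambda_U$ is an average of independent, identically distributed variables $z_i=Q^{-1}\sum_qz_{iq}$, where $0\le z_{iq}\le1(S_{iq}\in I_R)$. Let $b_{iq}$ count the other landmarks of subject $i$ that fall in $I_R$. It is binomial and independent of $z_{iq}$. Since $e^u-1\le2u$ on $[0,1]$,

$$
E\exp\Big(\frac{1+b_{iq}}{Q\omega}\Big)\le\exp\Big(\frac{1+2Q|I_R|}{Q\omega}\Big)\le e^2 .
$$

Hence, for integers $d\ge2$,

$$
Ez_i^d\le\frac1Q\sum_qEz_{iq}\,E\Big(\frac{1+b_{iq}}Q\Big)^{d-1}\le e^2(d-1)!\,\omega^{d-1}Ez_i .
$$

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states the following. If $E|z_i|^d\le d!\,v\omega^{d-2}/2$ for all $d\ge2$, then the average differs from its mean by more than $(2v\ell/n)^{1/2}+\omega\ell/n$ with probability at most $2e^{-\ell}$. We take $v=e^2\omega Ez_i$. With probability at least $1-6|\mathcal R|e^{-\ell}\ge1-2/n$, all $3|\mathcal R|$ averages are then within $4(\pi_REz_i)^{1/2}+\pi_R$ of their means.

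On this event $\mu(R)\le2X_n(R)+18\pi_R$, and so

$$
|\xi(R)|\le2\Lambda_U[4\{\pi_R\mu(R)\}^{1/2}+\pi_R]\le\sigma_R .
$$

*Step 2: termination.* Let $\Psi$ be a primitive of $\exp\circ\operatorname{cap}$. It is convex and has a $\Lambda_U$-Lipschitz derivative. Define

$$
\Phi(c)=X_n\Psi(F_c)-O_nF_c+3\sum_R\sigma_R|c_R|,\qquad
\mathcal E(c)=X_n\{\Psi(F_c)-\Psi(F_0)-\lambda(F_c-F_0)\}.
$$

The integrand of $\mathcal E$ is convex in $F_c$ with minimum at $F_0$, so truncating $F_c$ does not increase it. Thus

$$
\tfrac12\Lambda_LX_n(\operatorname{cap}F_c-F_0)^2\le\mathcal E(c)\le\tfrac12\Lambda_UX_n(F_c-F_0)^2 . \tag{B1}
$$

The smooth part of $\Phi$ has partial derivatives $-g_R(c)$. For a move of size $\nu_R$, its second-order remainder is at most $\Lambda_UX_n(R)\nu_R^2/2\le\nu_R\sigma_R/2$. Also, $c_R$ is always an integer multiple of $\nu_R$, so a backward move reduces $|c_R|$ by exactly $\nu_R$. It follows that each move of either kind reduces $\Phi$ by at least

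$$
\nu_R\sigma_R/2=648\Lambda_U\pi_R\ge648\Lambda_U/(nQ). \tag{B2}
$$

On $\Omega$,

$$
\Phi(c)-\Phi(0)=\mathcal E(c)-\mathcal E(0)+\sum_R\{3\sigma_R|c_R|-c_R\xi(R)\}\ge-\Lambda_U\Lambda^2/2 .
$$

So on $\Omega$ there are at most $nQ\Lambda^2/1296$ moves, and the algorithm stops at a point $\hat c$ where no move is available.

*Step 3: the oracle inequality.* Put $g_R^0=g_R(\hat c)-\xi(R)$, which equals $-\partial_R\mathcal E(\hat c)$. On $\Omega$, the stopping conditions give $|g_R^0|\le5\sigma_R$ and $g_R^0\hat c_R\ge\sigma_R|\hat c_R|$. Convexity gives $\mathcal E(\hat c)-\mathcal E(c)\le\sum_Rg_R^0(c_R-\hat c_R)$. Therefore, for every $c$,

$$
\mathcal E(\hat c)+\sum_R\sigma_R|\hat c_R|\le\mathcal E(c)+5\sum_R\sigma_R|c_R| . \tag{B3}
$$

If $\hat c_R\ne0$, then $\sigma_R|\hat c_R|\ge\sigma_R\nu_R\ge\pi_R$ by (B2). By (2), $\operatorname{cost}(\hat F)\le2/n+\sum_R\sigma_R|\hat c_R|$.

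Let $\tilde F=\hat F$ on $\Omega$ and $\tilde F=0$ otherwise. Lemma A2 with $\psi=-u^2$ and $\eta=1/4$ gives

$$
E\|\tilde F-F_0\|^2\le2EX_n(\tilde F-F_0)^2+CE\operatorname{cost}(\tilde F).
$$

On $\Omega$, bound the terms on the right by (B1) and (B3), for a nonrandom $c$. The complement of $\Omega$ contributes at most $C/n$, both here and to the difference between the risks of $\hat F$ and $\tilde F$. Finally, $EX_n=\mu$, and Jensen's inequality gives $E\sigma_R\le36\Lambda_U[\pi_R\{\mu(R)+\pi_R\}]^{1/2}$. This proves (4).

For (i), fix a finite combination $F_c$ close to $F_0$ and use $\pi_R\le2\ell/n\to0$.

*Step 4: the rate.* In (ii), $|\mathcal R|\le p^r(4nQ)^{r+2}$, which gives the bound on $\ell$. We may assume $\ell\le n$, because the loss is bounded. Let $j_*$ be the largest integer for which

$$
\delta=2^{-j_*}\ge\max\big[(\ell/n)^{1/(2+D)},\{\ell/(nQ)\}^{1/(2+D+1/\gamma)}\big].
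$$

Fix a component $f$ of $F_0$. At level $j\in\{0,\dots,j_*\}$, use $2^{\lceil j/\beta\rceil}$ equal intervals for $t$ and for each relevant covariate, and $2^{\lceil j/\gamma\rceil}$ for $s$. These grids are nested and their cells belong to $\mathcal R$. Let $f^{(j)}$ be $f$ evaluated after rounding $t$ up and the other variables down, which keeps the argument in $\mathcal D$. Put $f^{(-1)}=0$.

Then $|f^{(j_*)}-f|\le C\delta$. Each difference $f^{(j)}-f^{(j-1)}$ is constant on the cells of level $j$ and bounded by $C2^{-j}$. The prices of those cells sum to at most $CV_j$, where

$$
V_j=\frac\ell n\big(2^{jD}+Q^{-1}2^{j(D+1/\gamma)}\big)\le2\delta^2\,2^{-(j_*-j)D}.
$$

Their $\mu$-masses sum to at most one. Represent $f^{(j_*)}$ as the sum of these differences. By the Cauchy–Schwarz inequality, its contribution to the sum in (4) is at most

$$
C\sum_{j\le j_*}2^{-j}(V_j^{1/2}+V_j)\le C\delta^2\sum_{j\le j_*}2^{-(j_*-j)(D/2-1)}.
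$$

The last sum is bounded if $D>2$. Otherwise $r=\beta=1$, and the sum is $j_*+1\le C\log n$. Summing over the $k$ components proves (ii). $\square$

## C. Proofs of the upper bounds in Theorems 2 and 4

*Proof of Theorem 2(i).* Put $\delta=\max\{n^{-1/(2+D)},(nQ)^{-1/(2+D+1/\gamma)}\}$. Choose powers of two $m\asymp\delta^{-1/\beta}$ and $K\asymp\delta^{-1/\gamma}$. Use $m$ equal intervals for $t$ and each covariate, and $K$ for $s$. Let $\mathcal F_n=\mathcal H$ consist of the sums of $k$ trees on this grid, each using at most $r$ covariates, whose total lies in $[\log\Lambda_L,\log\Lambda_U]$.

This class lies in a union of at most $p^{rk}$ linear spaces, so we may take

$$
\kappa=km^{r+1}K+rk\log p,\qquad\kappa_s=km^{r+1}+rk\log p .
$$

Evaluating $F_0$ after rounding $t$ up and the other variables down gives a member of $\mathcal F_n$ within $C\delta$ of $F_0$. Theorem 1 bounds the risk by

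$$
C\{\delta^2+\delta^{-D}/n+\delta^{-D-1/\gamma}/(nQ)+n^{-1}\log p\}\le C'(\delta^2+n^{-1}\log p).
$$

The risk is also at most $\Lambda^2$, which proves the claim. For unknown smoothness, apply (3) to all powers of two $m,K\le2^n$. The additional term is of order $n^{-1}\log n$ and is negligible. $\square$

*Proof of Theorem 4(i).* Fix $s$ and one of the sets $B$ in the definition of the estimator. For $u<u'\le s$, the variables $Z_{iu}(B)$ and $Z_{iu'}(B)$ lie in $[0,1]$ and are equal when $W_i(u)=W_i(u')$. Assumption 2 therefore gives

$$
E\{Z_{iu'}(B)-Z_{iu}(B)\}^2\le E|Z_{iu'}(B)-Z_{iu}(B)|\le\rho(u'-u)\mu_{u'}(B). \tag{C1}
$$

In particular, $\mu_u(B)\le(1+\rho)\mu_s(B)$ for all $u\le s$.

Given the subjects, the terms in (1) are independent. The conditional mean of (1) telescopes to $n^{-1}\sum_iZ_{is_J}(B)$. This has variance at most $C\mu_s(B)/n$, and by (C1) its mean is within $\rho\mu_s(B)/n$ of $EZ_{is}(B)$. Since $s_j-s_{j-1}\le2^{-j}$, the expected conditional variance of (1) is at most

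$$
\frac{J+1}{nQ'}\sum_{j=0}^J2^jE\{Z_{is_j}(B)-Z_{is_{j-1}}(B)\}^2\le\frac{C(J+1)^2}{nQ'}\mu_s(B).
$$

Here the term $j=0$ is at most $\Lambda_U\mu_0(B)$. Consequently,

$$
E\{\hat Z_s(B)-EZ_{is}(B)\}^2\le Cv_{nQ}\,\mu_s(B). \tag{C2}
$$

Suppose that $\mu_s(B)>0$, and put $\bar\lambda=EO_{is}(B)/\mu_s(B)\in[\Lambda_L,\Lambda_U]$. On $B$,

$$
\mu_s(B)\,|e^{\hat F}-\bar\lambda|\le2|\hat O_s(B)-EO_{is}(B)|+2\Lambda_U|\hat X_s(B)-\mu_s(B)| .
$$

If $\hat X_s(B)<\mu_s(B)/2$, this holds because the left side is at most $\Lambda_U\mu_s(B)$. Otherwise it follows by subtracting the two ratios, since truncation does not increase the error. By (C2), $\mu_s(B)E(e^{\hat F}-\bar\lambda)^2\le Cv_{nQ}$.

The value $\bar\lambda$ is the best constant approximation to $\lambda$ on $B$ in $L^2(\mu_s)$, so it is at least as good as $\exp(\operatorname{cap}F_m)$. Sum over the at most $m^{p+1}$ sets $B$, integrate over $s$ and use (5). The omitted strip has $\mu$-measure at most $1/n$. The logarithm is Lipschitz on $[\Lambda_L,\Lambda_U]$, so

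$$
E\|\hat F-F_0\|^2\le C(m^{p+1}v_{nQ}+m^{-2\beta}+n^{-1}).
$$

The stated choice of $m$ gives the result. $\square$

## D. Proofs of the lower bounds in Theorems 2 and 4

A future conditional hazard cannot be perturbed freely, because all landmark times must refer to one event time (Jewell & Nielsen, 1993). We therefore construct the joint laws directly and then apply Assouad's method (Tsybakov, 2009, Chapter 2). For Theorem 4, put $r=p$ throughout.

### D.1. Construction

Let $x\in(0,1]$ be a scale to be chosen. Put $\delta=c_0x$ and $h=1/(2\lceil x^{-1/\beta}\rceil)$, where $c_0$ is a small constant. The constants $c,C$ below do not depend on $c_0$.

Divide $(1/2,1)\times(0,1)^r$ into $A=h^{-r-1}/2\asymp x^{-D}$ cubes of side $h$. Fix a smooth nonzero function $\phi$ with compact support in $(0,1)^{r+1}$ and $\int\phi(t,w)\,dw=0$ for every $t$. Let $\phi_a$ be its copy on cube $a$, with arguments rescaled and height unchanged. We regard $\phi_a$ as a function of $t$ and the first $r$ covariates.

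We use three families $u_1,\dots,u_K$ of functions of $s$:

* *Constant:* $K=1$ and $u_1=2^{1/2}\delta$.
* *Bumps:* $u_b(s)=\delta\chi(2Ks-b+1)$, where $\chi$ is smooth, has compact support in $(0,1)$ and satisfies $\int\chi^2=2$.
* *Sines:* $u_b(s)=2\delta(bH_K)^{-1/2}\sin(2\pi bs)$, where $H_K=\sum_{b\le K}b^{-1}$.

Each family is orthogonal in $L^2(0,1/2)$, with squared norms $\delta^2\alpha_b$. The weights $\alpha_b$ are $1$, $1/K$ and $1/(bH_K)$ respectively, and they sum to one. For signs $\theta=(\theta_{ab})$, define

$$
g_a=\sum_b\theta_{ab}u_b,\qquad G(t,s,w)=h\sum_a\phi_a(t,w)g_a(s),\qquad q=1+G-\partial_tG .
$$

In all three cases $\int_0^1g_a^2\le2\delta^2$.

Let the event time $\tau$ be standard exponential, with $N(t)=1(\tau\le t)$ and $Y(t)=1(\tau\ge t)$. Given $\tau$, draw $W(0)$ from the density $q(\tau,0,\cdot)$ on $[0,1]^p$. For the constant family, keep $W$ fixed. For the other families, take an independent Poisson process of rate $\rho_0$. At each of its points $s$, redraw $W$ independently from $(q+\partial_sq/\rho_0)(\tau,s,\cdot)$.

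All parameter choices below satisfy $|g_a|\le Cc_0$ and, when there are redraws, $|g_a'|/\rho_0\le Cc_0$. For small $c_0$, the functions $1+G$, $q$ and $q+\partial_sq/\rho_0$ are then probability densities in $w$ with values in $[1/2,2]$.

Condition on $\tau$ and on the covariate path up to time $s$. The law of $W(s+y)$ has an atom of mass $e^{-\rho_0y}$ at $W(s)$. Conditioning on the last redraw shows that the rest has density

$$
\int_s^{s+y}e^{-\rho_0(s+y-u)}(\rho_0q+\partial_sq)(\tau,u,\cdot)\,du
=q(\tau,s+y,\cdot)-e^{-\rho_0y}q(\tau,s,\cdot). \tag{D1}
$$

This density lies between $(1-e^{-\rho_0y})/2$ and $2\rho_0y$. Applying (D1) from time zero shows that $W(s)$ has density $q(\tau,s,\cdot)$ given $\tau$. Hence

$$
\Pr\{\tau\ge t,\,W(s)\in dw\}=\int_t^\infty e^{-u}q(u,s,w)\,du\,dw=e^{-t}\{1+G(t,s,w)\}\,dw .
$$

So $\mu$ has Lebesgue density $e^{-t}(1+G)$ on $\mathcal D$. The future conditional hazard exists and equals $\lambda=q/(1+G)$. Its formula extends smoothly to the whole unit cube, and $F_0$ vanishes outside the cubes indexed by $a$. On cube $a$,

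$$
|F_0|+h|\nabla_{t,w}F_0|\le C|g_a(s)|,\qquad|\partial_sF_0|\le C|g_a'(s)|,\qquad|F_0+\partial_tG|\le Cg_a(s)^2 . \tag{D2}
$$

In particular, Assumption 1 holds for small $c_0$.

*Membership of $\mathcal A$.* Use the constant family, or the bumps with $K=\lceil x^{-1/\gamma}\rceil$. Then (D2) bounds $F_0$ by $C\delta$, its $(t,w)$-gradient by $C\delta/h$, and its $s$-derivative by $C\delta K$. Its Hölder constant is therefore at most $C\delta(h^{-\beta}+K^\gamma)\le Cc_0$, which is at most $L$ for small $c_0$.

*Membership of $\mathcal J$.* Take $\rho_0=\rho/8$ when there are redraws. Given $\tau$, on the event that a redraw occurs in $(s,s']$, each of $W(s)$ and $W(s')$ has sub-density at most $2\rho_0(s'-s)$. The left side of Assumption 2 is thus at most

$$
4\rho_0(s'-s)\int_Be^{-t}\,dt\,dw\le\rho(s'-s)\mu_{s'}(B).
$$

For the constant family it is zero. Next, let $F_m$ be the Lebesgue average of $F_0$ over each $(t,w)$-cube of side $1/m$. By (D2) and Poincaré's inequality,

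$$
\|F_m-F_0\|\le C\delta\min\{1,(mh)^{-1}\}\le C\delta(mh)^{-\beta}\le Cc_0m^{-\beta}.
$$

So (5) holds for all three families when $c_0$ is small.

### D.2. Reduction to an information bound

Let $P_\theta$ be the law of the observations, and let $\theta^{ab}$ be $\theta$ with sign $(a,b)$ reversed. Put

$$
\mathcal K=\max_\theta\frac1A\sum_{a,b}\alpha_b\operatorname{KL}(P_\theta,P_{\theta^{ab}}).
$$

**Lemma D1.** *If $c_0$ is small enough and $\mathcal K\le1$, then every estimator has risk at least $c\delta^2$ for some $\theta$.*

*Proof.* Work in Lebesgue $L^2$ on $\{t>1/2>s\}$, where the density of $\mu$ is at least $1/(2e)$. There $-\partial_tG=\sum_{a,b}\theta_{ab}f_{ab}$, where the $f_{ab}$ are orthogonal with squared norms $c\delta^2\alpha_b/A$.

Estimate $\theta_{ab}$ by the sign of $\langle\hat F,f_{ab}\rangle$. By Bessel's inequality, the squared distance from $\hat F$ to $-\partial_tG$ is at least the sum of the squared norms of those $f_{ab}$ whose signs are estimated incorrectly. Under the uniform prior on $\theta$, each error probability is at least half the average of $1-\operatorname{TV}(P_\theta,P_{\theta^{ab}})$. By the inequalities of Pinsker and Jensen, the expected squared distance is therefore at least $c\delta^2\{1-(\mathcal K/2)^{1/2}\}$.

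By (D2), the squared distance between $F_0$ and $-\partial_tG$ is at most $Cc_0^2\delta^2$. The triangle inequality gives the claim for small $c_0$. $\square$

Reversing $\theta_{ab}$ changes $q$ by $\pm2u_b(s)\,h(\phi_a-\partial_t\phi_a)$. The functions $h(\phi_a-\partial_t\phi_a)$ are uniformly bounded and have disjoint supports. Consider an observation whose conditional density is at least $d>0$ under every $\theta$, apart from a possible atom not depending on $\theta$. Suppose that the reversal changes this density by $\pm2z_b\,h(\phi_a-\partial_t\phi_a)(\tau,\cdot)$. Bounding each conditional divergence by the $\chi^2$ divergence gives

$$
\sum_a\operatorname{KL}_{ab}\le Cz_b^2/d . \tag{D3}
$$

In what follows we reveal all event times and all external randomization. Their law does not depend on $\theta$.

### D.3. Proof of Theorem 2(ii)

*First term.* Use the constant family with $x=n^{-1/(2+D)}$. A complete covariate path is a single draw from $q$. By (D3), $\mathcal K\le Cn\delta^2/A\le Cc_0^2$. Lemma D1 gives the lower bound $cn^{-2/(2+D)}$. This also proves the complete-path statement in Theorem 4(ii).

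*Second term.* Use the bumps with $x=(nQ)^{-1/(2+D+1/\gamma)}$ and $\rho_0=K=\lceil x^{-1/\gamma}\rceil$. Reveal the redraw times as well. Each reading then either repeats a known value or reveals a fresh independent draw.

For a draw made at time $s$, (D3) applies with $d=1/2$ and $z_b=u_b(s)+u_b'(s)/K$. At most one $z_b$ is nonzero, and it is at most $C\delta$ in absolute value. Initial draws are uniform and carry no information. The chain rule expresses every divergence as a sum of expectations under the same $P_\theta$, so we may sum over $(a,b)$ inside these expectations. For any sequential choice of readings, this gives

$$
\mathcal K\le CnQ\delta^2/(AK)\le Cc_0^2 .
$$

Lemma D1 gives the second term.

*Third term.* For $p<4$ this is dominated by the first term. For $p\ge4$, let $W$ be uniform and constant in time. Let the event have hazard $\exp\{\delta\cos(2\pi w_j)\}$, for one of $j=1,\dots,p$, where now $\delta^2=c_0\min(1,n^{-1}\log p)$.

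These laws belong to $\mathcal A$, and their measures $\mu$ have densities bounded below on $\mathcal D$. Their log-hazards have pairwise squared Lebesgue distances $\delta^2/2$. The pairwise divergences of the complete samples are at most $Cn\delta^2$. By Fano's inequality, any rule for identifying $j$ has average error probability at least $1-(Cn\delta^2+\log2)/\log p\ge1/4$. The maximal risk is thus at least $c\delta^2$.

The largest of the three lower bounds is at least a constant times $\mathfrak r_{nQ}$. $\square$

### D.4. Proof of Theorem 4(ii) and (iii)

Now $\rho_0=\rho/8$ is fixed, and the redraw times are not revealed. Given the event times and the randomization, the reading times of a $Q$-scheme are fixed. Discard repeated times and order each subject's readings in time. They form a Markov chain with transitions described by (D1), whose continuous part has density at least $cy$ for a gap of length $y$.

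By the chain rule and (D3), the first reading of a subject, made at time $s$, contributes at most

$$
\frac CA\sum_b\alpha_bu_b(s)^2 \tag{D4}
$$

to $\mathcal K$. Each pair of consecutive readings, at times $s$ and $s+y$, contributes at most

$$
\frac C{Ay}\sum_b\alpha_b\{u_b(s+y)-e^{-\rho_0y}u_b(s)\}^2 . \tag{D5}
$$

*Part (ii).* If $Q>\log^2n$, the complete-path bound suffices. Otherwise use the sines with

$$
x=\{\log^2n/(nQ)\}^{1/(2+D)},\qquad K=\lceil x^{-1/2}\rceil .
$$

Then $x\le1$ and $H_K\ge c\log n$. Also $|g_a|+|g_a'|\le C\delta K^{3/2}\le Cc_0$, as the construction requires.

The sum in (D4) is at most $4\delta^2H_K^{-2}\sum_bb^{-2}$. Furthermore,

$$
|\sin\{2\pi b(s+y)\}-e^{-\rho_0y}\sin(2\pi bs)|\le C\min(1,by).
$$

Hence (D5) is at most

$$
\frac{C\delta^2}{AH_K^2}\sum_{b\ge1}\min\Big(y,\frac1{b^2y}\Big)\le\frac{C'\delta^2}{AH_K^2},
$$

uniformly in the gap $y\in(0,1]$. Every $Q$-scheme therefore satisfies

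$$
\mathcal K\le CnQ\delta^2/(AH_K^2)\le Cc_0^2 .
$$

Lemma D1 gives a lower bound of order $x^2$, which is of order $v_{nQ}^{2/(2+D)}$.

*Part (iii).* Use the bumps with $K=\lceil1/x\rceil$, so that $|g_a'|\le C\delta K\le Cc_0$. Expression (D4) is at most $C\delta^2/(AK)$. For a 1-scheme, take $x=n^{-1/(3+D)}$. Then $\mathcal K\le Cn\delta^2/(AK)\le Cc_0^2$, and Lemma D1 proves the first claim.

For the uniform scheme, at most two terms of the sum in (D5) are nonzero. Each difference is at most $C\delta\min(1,Ky)$ in absolute value. So (D5) is at most

$$
\frac{C\delta^2}{AK}\min(K^2y,1/y).
$$

Bound the sum over consecutive landmarks by the sum over all pairs. The distance between two independent uniform landmarks has density at most 2, and $\int_0^1\min(K^2y,1/y)\,dy\le1+\log K$. Therefore

$$
\mathcal K\le CnQ^2\delta^2(1+\log K)/(AK).
$$

With $x=\{nQ^2\log(nQ)\}^{-1/(3+D)}$, the right side is at most $Cc_0^2$. Lemma D1 completes the proof. $\square$
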